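\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1:}}}
\title{The Semirandom Threshold of\\ Convex Relaxations for Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider aligning a GOE matrix $A$ with a noisy relabelled copy $B$ by minimizing $\|AX-XB\|_F$ over the Birkhoff polytope, the hypercube or the simplex. Massouli\'e, Varma, Vassaux and Waldspurger proved that the first two relaxations recover the permutation at noise level $\sigma=\tilde o(n^{-1/2})$. We show that no post-processing improves the exponent $1/2$ if an adversary may \emph{shrink} entries of the noise. More generally, for independent symmetric noise entries no larger than those of the signal, we locate the threshold of all three rounded relaxations up to logarithmic factors. It lies where the rows of the noise have $\ell_1$ norm one. Above it the minimizer can be made independent of the hidden permutation, and below it rounding succeeds against every adversary. This gives $\sigma=n^{-1/2}$ for Gaussian noise and $\sigma=n^{-1/4}$ for sparse noise. We also construct perturbations with entries $O(\ln^4(n)/n)$ that make the Birkhoff minimizer dominant along any prescribed, entirely wrong, permutation.
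\end{abstract}

\section{Introduction}
Graph alignment asks for the vertex correspondence between two similar weighted graphs. Let $A$ be a GOE matrix: it is symmetric, and its entries $(A_{ij})_{i\le j}$ are independent centered Gaussians, of variance $1/n$ off the diagonal and $2/n$ on it. We observe $A$ and
\[
B=\Pi^{\star\top}(A+E)\Pi^\star,\qquad \Pi^\star_{ij}=1_{j=\pi^\star(i)},
\]
where $E$ is symmetric and $\pi^\star$ is a uniform permutation independent of $(A,E)$. The overlap of an estimate $\hat\pi$ is the fraction of indices on which it agrees with $\pi^\star$. In the usual model $E=\sigma Z$, with $Z$ an independent GOE matrix.

The quadratic assignment problem (QAP) minimizes $\|AX-XB\|_F$ over permutation matrices. Its standard convex relaxations are
\begin{equation}\label{eq:relax}
X^\star\in\operatorname*{Arg\,min}_{X\in\cC_n}\|AX-XB\|_F .
\end{equation}
Here $\cC_n$ is the simplex $\Delta_n=\{X\ge0:\sum_{ij}X_{ij}=n\}$, the constrained hypercube $\cH_n=\Delta_n\cap[0,1]^{n\times n}$, or the Birkhoff polytope $\cB_n$ of doubly stochastic matrices. One rounds $X^\star$ by taking the largest entry of each row, or by solving the linear assignment problem (LAP) $\max_\Pi\langle X^\star,\Pi\rangle$.

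We study \eqref{eq:relax} in a semirandom model. Put $\ell=\ln n$. Let $N$ be a symmetric noise matrix independent of $A$. Its entries $(N_{ij})_{i\le j}$ are independent, have symmetric laws, and satisfy
\begin{equation}\label{eq:noise}
|N_{ij}|\le \ell/\sqrt n,\qquad \theta/n\le \dE|N_{ij}|\le 2\theta/n .
\end{equation}
Thus $\theta$ measures the $\ell_1$ norm of a row. An adversary sees $(A,N)$ and chooses $E$. We call $E$ \emph{admissible} if $|E_{ij}|\le|N_{ij}|$ for all $i,j$, and \emph{monotone} if moreover $E_{ij}N_{ij}\ge0$. A monotone adversary can only move noisy weights toward their true values. Two examples, both with off-diagonal variance about $\sigma^2/n$ and $\sigma\le1$, are:
\begin{itemize}
\item \emph{Gaussian noise:} $N=\sigma Z$, and $\theta\sim\sigma\sqrt{2n/\pi}$. To meet \eqref{eq:noise} we zero the entries of $Z$ of modulus above $\ell/\sqrt n$. With high probability (w.h.p.) there are none.
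\item \emph{Sparse noise:} $N_{ij}=\pm n^{-1/2}$ with probability $\sigma^2/2$ each, and $N_{ij}=0$ otherwise. Here $\theta=\sigma^2\sqrt n$. Admissible adversaries are the analogue of Massart noise \cite{MN}: the corrupted locations are random, but their values are not.
\end{itemize}

\subsection{Related Work and Main Contribution}
Table~\ref{tab} lists the closest results. For $E=\sigma Z$, Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW} prove $\|X^\star-\Pi^\star\|_F^2=o(n)$ on $\cB_n$ and $\cH_n$ when $\sigma=o(n^{-1/2}\ell^{-4})$. By \cite{VWM}, this distance is $\Omega(n)$ on $\cB_n$ when $\sigma\ge n^{-1/2+\varepsilon}$. That lower bound, like the non-exactness theorem of \cite{Lyz}, does not show that rounding fails. Indeed, \cite{MVVW} expect rounding to succeed at much larger noise. Their guarantee for $\cB_n$ is also robust. Since $\|XE\|_F\le\|E\|_F$ on $\cB_n$, their primal proof covers every admissible adversary for Gaussian noise.

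We prove that, with this robustness, their exponent is optimal for \emph{recovery}, whatever the post-processing. We then give a matching guarantee for every noise law in \eqref{eq:noise}, including laws whose variance is polynomially beyond the range of \cite{MVVW}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|c|c|}
\hline
\textbf{Paper}&\textbf{Relaxation}&\textbf{Noise}&\textbf{Success ($\sigma$)}&\textbf{Any rounding fails}\\\hline
\cite{FMWX}&GRAMPA&Gaussian&$O(1/\ln n)$&--\\
\cite{AT}&$\Delta_n$&none&$0$&--\\
\cite{VWM}&$\cB_n$&Gaussian&$n^{-1-\varepsilon}$&--\\
\cite{MVVW}&$\cB_n,\cH_n$&Gaussian&$\tilde O(n^{-1/2})$&--\\\hline
This paper&$\cB_n,\cH_n,\Delta_n$&Gaussian, semirandom&$\tilde O(n^{-1/2})$&$\tilde\Omega(n^{-1/2})$\\
This paper&$\cB_n,\cH_n,\Delta_n$&sparse, semirandom&$\tilde O(n^{-1/4})$&$\tilde\Omega(n^{-1/4})$\\\hline
\end{tabular}
\caption{Recovery by convex relaxations for a GOE signal. Tildes hide powers of $\ln n$.}\label{tab}
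\end{table}

Monotone adversaries go back to \cite{BS,FK}. Withstanding them is a known strength of convex relaxations in community detection, where they can shift the information-theoretic threshold \cite{MPW}. Earlier work on adversarial graph alignment concerns corrupted vertices \cite{AH,Li}, or perturbations of Frobenius norm $O(n^{-3/2})$ \cite{ABK}.

We borrow several ideas. It is classical that doubly stochastic relaxations degenerate on regular graphs \cite{RSU,ABK}, and Theorem~\ref{thm:blind} steers the instance into that obstruction. Cutting the spectrum into narrow windows follows \cite{MVVW}. Lemma~\ref{lem:gaps} is an analogue, for almost commuting matrices, of the no-gaps delocalization of eigenvectors \cite{RV}. The separation argument behind \eqref{eq:split} is that of the dense model theorem \cite{Gow,RTTV}.

\section{Main Results}
We begin with the lower bound. Let $\one$ be the all-ones vector and $J=\one\one^\top$.

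\begin{theorem}\label{thm:blind}
If $\theta\ge40\sqrt{\ln n}$, there is a monotone adversary for which the following holds w.h.p. For each of $\cB_n,\cH_n,\Delta_n$, the minimizer is unique and equals $w\one^\top$, where $w$ depends only on $A$ and $\cC_n$. On $\cB_n$ it is $J/n$. Hence every estimator computed from $(X^\star,A)$ has expected overlap $o(1)$.
\end{theorem}

For Gaussian noise the hypothesis holds once $\sigma\ge51\sqrt{\ln(n)/n}$. The proof also applies to GRAMPA \cite{FMWX}, which tolerates $\sigma$ of order $1/\ln n$ when there is no adversary.

A constant matrix at least reveals that the relaxation has failed. With slightly more room, an adversary can obtain a clear answer of its own choice.

\begin{theorem}\label{thm:steer}
There are absolute constants $C,c>0$ with the following property. Fix a permutation $\tau$ without fixed points. W.h.p.\ there is a symmetric $E$ with $\max_{ij}|E_{ij}|\le C\ln^4(n)/n$ for which the minimizer on $\cB_n$ is unique and satisfies, for every $i$,
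\[
X^\star_{i,\pi^\star(\tau(i))}\ge \frac{c\ln n}{n},\qquad X^\star_{ij}\le\frac2n\quad\text{for all }j\ne\pi^\star(\tau(i)).
\]
Both roundings then return $\pi^\star\circ\tau$, which has overlap zero.
\end{theorem}

This $E$ is admissible for $N_{ij}=\pm\sigma/\sqrt n$ with $\sigma=Cn^{-1/2}\ln^4 n$. We do not claim that it is monotone. The next result shows that both theorems are tight up to logarithms. Throughout, $\|\cdot\|$ is the operator norm or the Euclidean norm.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds w.h.p., simultaneously for all symmetric $E$ that satisfy one of these conditions:
\begin{enumerate}
\item[(a)] $E$ is admissible and $\theta\le\ell^{-C_0}$;
\item[(b)] $\|E\|\,\|E\|_F\le\ell^{-C_0}$.
\end{enumerate}
For each of $\cB_n,\cH_n,\Delta_n$ and every minimizer, $t=\langle X^\star,\Pi^\star\rangle/n$ is positive and
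\[
\|t^{-1}X^\star-\Pi^\star\|_F^2=O(n/\ln^4n).
\]
Both roundings have overlap $1-O(1/\ln^4n)$.
\end{theorem}

The semirandom threshold is therefore $\theta=1$, up to logarithms. It is not determined by the variance. For $n^{-1/2}\le q\le1$, noise that equals $\pm\sigma/\sqrt{qn}$ on a random fraction $q$ of the entries has threshold $\sigma=(qn)^{-1/2}$. Every exponent between $1/4$ and $1/2$ thus occurs.

Part (b) applies to $E=\sigma Z$ up to $\sigma=\tilde O(n^{-1/4})$. So for $\sigma=n^{-\gamma}$ with $1/4<\gamma<1/2$, the relaxations succeed on the Gaussian instance, and fail after part of its noise is removed.

The QAP itself survives these adversaries. If $\Pi$ moves $k$ points, then $A\Pi-\Pi A$ has at least $k(n-2)/6$ independent $\mathcal N(0,2/n)$ entries. A chi-square bound and a union bound give $\|A\Pi-\Pi A\|_F^2\ge ck$ for all $\Pi$ w.h.p. When $\pi^\star$ is the identity, a QAP optimum has $\|A\Pi-\Pi A\|_F\le2\|E\|_F$. It therefore misplaces $O(\|E\|_F^2)$ vertices, which is $o(n)$ at the thresholds above.

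\paragraph{Conventions and standard facts.}
We take $n$ large. The letters $C,c$ denote absolute constants, and $\Lambda$ denotes a power of $\ell$ with an absolute exponent. All three may change from line to line. Since each $\cC_n$ is invariant under column permutations, we take $\pi^\star=\mathrm{id}$ in the proofs of Theorems~\ref{thm:steer} and~\ref{thm:upper}. With $u=\one/\sqrt n$ and $Q=I-uu^\top$, write
\begin{equation}\label{eq:block}
A=\alpha uu^\top+au^\top+ua^\top+\tilde A,\qquad a=QAu,\quad \tilde A=QAQ .
\end{equation}
Here $\alpha$, $a\sim\mathcal N(0,Q/n)$ and $\tilde A$ are independent, and $\tilde A$ is a scaled GOE matrix on $u^\perp$. We use the following facts.
\begin{enumerate}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. On the unit sphere of $\mathbb R^d$, and on $SO(d)$ with the Frobenius metric, the bound is $2e^{-cdt^2}$ \cite{Ver,Mec}.
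\item[(F2)] For $p\le d$, the singular values of a $p\times d$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite{Ver}.
\item[(F3)] GOE eigenvectors form a Haar basis independent of the eigenvalues. W.h.p.\ every eigenvalue of $A$ is within $n^{-1/2}$ of the corresponding quantile of the semicircle law \cite{EYY}. In particular $\|A\|\le3$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:blind}}
The adversary uses the noise to cancel the row sums of $A$. There are three steps.

\step{Cancelling the row sums} The set $\{E\one: E\text{ monotone with zero diagonal}\}$ is compact and convex, with support function
\[
h(y)=\sum_{i<j}\big(N_{ij}(y_i+y_j)\big)_+ .
\]
We claim that w.h.p.\ $h(y)\ge\theta\|y\|_1/20$ for all $y$.

First let $y=1_S-1_T$, with $S,T$ disjoint and $k=|S|\ge|T|$. Then
\[
h(y)\ge\sum_{i\in S}\ \sum_{j\notin T,\,j\ne i}(N_{ij})_+ .
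\]
Grouped by unordered pairs, this is a sum of independent variables in $[0,2\ell/\sqrt n]$. Since $|T|\le n/2$, its mean is at least $k(n/2-1)\theta/(2n)\ge k\theta/5$. By Chernoff's bound it is below $k\theta/10$ with probability at most $\exp(-k\theta\sqrt n/(80\ell))$. There are at most $(n+1)^{2k}$ pairs $(S,T)$ for each $k\ge1$, and the case $|T|>|S|$ is symmetric. A union bound proves the claim on $\{0,\pm1\}^n$.

For general $y$, write $y=\int_0^\infty y^{(t)}dt$ with $y^{(t)}_i=\operatorname{sign}(y_i)1_{|y_i|>t}$. Each $y_i^{(t)}+y_j^{(t)}$ is zero or has the sign of $y_i+y_j$. Hence $h(y)=\int h(y^{(t)})dt$. Also $\|y\|_1=\int\|y^{(t)}\|_1dt$, and the claim follows.

The set therefore contains the cube $[-\theta/20,\theta/20]^n$. W.h.p.\ $\|A\one\|_\infty\le2\sqrt\ell$, so some monotone $E$ satisfies $(A+E)\one=0$. The adversary picks the one of least Frobenius norm, and picks $E=0$ if there is none. Thus $E$ is a function of $(N,\alpha,a)$, and is independent of $\tilde A$.

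\step{Separating the spectra} Let $\tilde E=QEQ$. We show that almost surely $A$ has no eigenvalue in common with $\tilde A+\tilde E$, viewed as an operator on $u^\perp$. Condition on $(N,\alpha,a)$, with $a\ne0$.

Suppose $\tilde E=0$, and let $Ax=\lambda x$ and $\tilde Av=\lambda v$ with $v\perp u$. Expanding $v^\top Ax$ gives $(v^\top a)(u^\top x)=0$. In either case $\tilde A$ has an eigenvector, $v$ or $x$, orthogonal to $a$. This has probability zero.

Suppose $\tilde E\ne0$. The resultant of the two characteristic polynomials is a polynomial in $\tilde A$, so it suffices to find one point where it is nonzero. A generic orthonormal basis $(v_k)$ of $u^\perp$ has $v_k^\top\tilde Ev_k\ne0$ for all $k$. Take $\tilde A=t\sum_{k=1}^{n-1}kv_kv_k^\top$ with $t\to\infty$. By first-order perturbation theory, $A$ has eigenvalues $tk+O(1/t)$ and $\alpha+O(1/t)$, while $\tilde A+\tilde E$ has eigenvalues $tk+v_k^\top\tilde Ev_k+O(1/t)$. These lists are disjoint for large $t$.

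\step{Concluding} Since $B\one=0$,
\[
\|AX-XB\|_F^2=\|AXu\|^2+\|A(XQ)-(XQ)B\|_F^2 .
\]
The matrix $Xuu^\top$ is the average of the column permutations of $X$, so it lies in $\cC_n$ whenever $X$ does. It has the same first term, and its second term is zero. Every minimizer therefore satisfies $A(XQ)=(XQ)B$, which forces $XQ=0$ by the previous step.

So $X^\star=w\one^\top$, where $w$ minimizes $\|Aw\|$ subject to $w\one^\top\in\cC_n$. This $w$ is unique because $A$ is invertible, and it is independent of $\pi^\star$. An estimator independent of $\pi^\star$ has expected overlap $1/n$. \qed

\medskip
The map $X\mapsto Xuu^\top$ preserves the sum of the entries and does not increase $\|X\|_F$. The same proof thus covers GRAMPA, which constrains only that sum and adds a penalty $\eta\|X\|_F^2$.

\section{Proof of Theorem~\ref{thm:steer}}
Let $\Pi$ be the matrix of $\tau$. We need an orthogonal map that almost commutes with $\tilde A$, but whose entries point to $\Pi$.

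\begin{lemma}\label{lem:rot}
W.h.p.\ there are a matrix $O$ with $O^\top O=OO^\top=Q$ and a number $\mu\ge c\ell^2/\sqrt n$ such that, for an absolute constant $C_1$,
\[
\|O^\top\tilde AO-\tilde A\|\le C\ell^4/n,\qquad \max_{ij}|O_{ij}-\mu\Pi_{ij}|\le C_1\ell/\sqrt n .
\]
\end{lemma}

The lemma is proved in Appendix~\ref{app:rot}. We use it to build an instance that can be solved exactly.

\step{The perturbation} Let $\gamma=1/(C_1\ell\sqrt n)$, and let $\delta\in(0,\gamma)$ solve $\gamma(1+\delta^2)=2\delta$. In the notation of \eqref{eq:block}, set
\[
B=\alpha uu^\top+bu^\top+ub^\top+\tilde B,\qquad b=\delta O^\top a,\quad\tilde B=O^\top\tilde AO .
\]
W.h.p.\ $\|a\|_\infty\le2\sqrt{\ell/n}$ and $\|b\|\le2\gamma$. The entries of $E=B-A$ are then bounded by
\[
\|\tilde B-\tilde A\|+2(\|a\|_\infty+\|b\|)/\sqrt n\le C\ell^4/n .
\]

\step{The minimizer} A matrix with unit row and column sums has the form $X=uu^\top+D$ with $D=QDQ$. For such $X$,
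\[
\|AX-XB\|_F^2=\|\tilde AD-D\tilde B\|_F^2+\|a-Db\|^2+\|D^\top a-b\|^2 .
\]
At $D=\gamma O$ the first term vanishes, and half the gradient equals
\[
-(a-Db)b^\top+a(D^\top a-b)^\top=\big(\gamma(1+\delta^2)-2\delta\big)\,aa^\top O=0 .
\]
The objective is strictly convex in $D$. Indeed, $\tilde AD=D\tilde B$ and $a^\top D=0$ imply $a^\top\tilde A^kD=0$ for all $k$, and the vectors $\tilde A^ka$ span $u^\perp$ almost surely. Hence $J/n+\gamma O$ is the unique minimizer among matrices with unit row and column sums.

By Lemma~\ref{lem:rot}, its $(i,j)$ entry lies between $\gamma\mu\Pi_{ij}$ and $\gamma\mu\Pi_{ij}+2/n$, and $\gamma\mu\ge c\ell/n$. It is therefore doubly stochastic and has the stated entries. \qed

\section{Proof of Theorem~\ref{thm:upper}}
Let $\rho=\ell^{-C_0/2}$. The exponents in $\Lambda$ will not depend on $C_0$, which is chosen last. For symmetric $E$ with $\|E\|\le\rho$, define
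\[
L_EX=AX-X(A+E)=[A,X]-XE .
\]
This operator is self-adjoint, has norm at most $7$, and satisfies $L_EI=-E$. Until the last step, all events concern $A$ alone.

\step{Spectral windows} Given a width $\omega$ and a shift $z\in[0,\omega)$, let $P_1,\dots,P_m$ be the nonzero spectral projections of $A$ onto the intervals $[z+k\omega,z+(k+1)\omega)$, $k\in\mathbb Z$. Put $\cP_zV=\sum_kP_kVP_k$. This is an orthogonal projection that preserves the trace.

A uniform shift separates two eigenvalues $\lambda,\lambda'$ with probability at most $|\lambda-\lambda'|/\omega$. Averaging over $z$ and using Cauchy--Schwarz in the eigenbasis gives, for every $V$,
\begin{equation}\label{eq:pinch}
\min_z\|V-\cP_zV\|_F^2\le\|V\|_F\,\|[A,V]\|_F/\omega .
\end{equation}

\begin{lemma}\label{lem:win}
Let $\omega$ be a fixed negative power of $\ell$. W.h.p., for all $z,k,i,j$:
\begin{enumerate}
\item[(i)] $m\le7/\omega$ and $\operatorname{rank}P_k\le\omega n$;
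\item[(ii)] $0<\|P_ku\|^2\le2\omega$ and $\|P_ku\|_\infty\le C\sqrt{\ell/n}\,\|P_ku\|$;
\item[(iii)] $\sum_k(P_k)_{ij}^2\ge(1-C\sqrt{\omega\ell})/n$.
\end{enumerate}
\end{lemma}

This is proved in Appendix~\ref{app:win}. Our main tool says that a traceless matrix almost commuting with $A$ cannot be small on any sizeable set of entries.

\begin{lemma}\label{lem:gaps}
Let $\zeta=\ell^{-d}$ for a fixed $d\ge1$. W.h.p., every $V$ with $\Tr V=0$ and every $\cZ\subset[n]^2$ with $|\cZ|\ge8\zeta n^2$ satisfy
\[
\|V\|_F\le\zeta^{-33}\|[A,V]\|_F+\frac1{\zeta^3n}\sum_{(i,j)\in\cZ}|V_{ij}| .
\]
\end{lemma}

The proof is in Section~\ref{sec:gaps}.

\step{Reduction to a trace bound} Write $X\in\Delta_n$ as $tI+V$ with $\Tr V=0$. Nonnegativity gives
\[
\frac1n\sum_{i\ne j}|V_{ij}|=1-t=u^\top Vu .
\]
Take $\omega=\ell^{-8}$. Since $\|\cP_z(uu^\top)\|_F^2=\sum_k\|P_ku\|^4\le2\omega$, inequality \eqref{eq:pinch} yields
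\[
u^\top Vu\le\sqrt{2\omega}\,\|V\|_F+\big(\|V\|_F\|[A,V]\|_F/\omega\big)^{1/2}.
\]
Apply Lemma~\ref{lem:gaps} with $\zeta=1/\ell$ and $\cZ=\{i\ne j\}$, and absorb the terms in $\|V\|_F$. We get
\begin{equation}\label{eq:coercive}
1-t\le\|V\|_F\le\ell^{34}\|[A,X]\|_F .
\end{equation}
If $\|L_EX\|_F\le7$, then $\|[A,X]\|_F\le7+\rho(t\sqrt n+\|V\|_F)$, so $\|V\|_F\le2\ell^{34}(7+\rho t\sqrt n)$. With $t_0=\ell^{36}/\sqrt n$, this proves
\begin{equation}\label{eq:close}
\|L_EX\|_F\le7\ \text{ and }\ t\ge t_0\quad\Longrightarrow\quad\|t^{-1}X-I\|_F\le15\sqrt n/\ell^2 .
\end{equation}
Every minimizer satisfies the first condition, because $\|L_E(J/n)\|_F\le6+\rho$.

The conclusion of \eqref{eq:close} implies the rounding claims. A row with a largest entry off the diagonal contributes at least $1/4$ to $\|t^{-1}X-I\|_F^2$. The LAP solution $\hat\Pi$ is a permutation matrix nearest to $t^{-1}X$, so $\|\hat\Pi-I\|_F\le2\|t^{-1}X-I\|_F$. It remains to show that every minimizer has $t\ge t_0$.

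\step{A slice with many active constraints} Let $X_E$ minimize $\|L_EX\|_F$ on the slice $\cC^0=\{X\in\cC_n:\Tr X=nt_0\}$. Put $Y_E=L_EX_E$, $\Gamma=L_EY_E$ and $\kappa=\ell^{-35}$. The slice contains a point $X^\circ=J/n+t_1Q$ with $0\le t_1\le t_0$, and
\[
\|L_E(X^\circ-J/n)\|_F\le6t_0+\ell^{36}\rho\le\kappa/4 .
\]
Comparison with $X^\circ$, followed by \eqref{eq:close} and \eqref{eq:coercive}, gives
\begin{equation}\label{eq:apriori}
\kappa\le\|Y_E\|_F\le7,\qquad\|X_E\|_F\le2\ell^{36},\qquad\|\Gamma\|_F\le49 .
\end{equation}
The constraints are linear, so the KKT conditions hold:
\[
\Gamma=x\one^\top+\one y^\top+\nu I+S .
\]
Here $x,y$ are constant vectors unless $\cC_n=\cB_n$. An entry $S_{ij}$ can be positive only if $(X_E)_{ij}=0$. It can be negative only if $\cC_n=\cH_n$ and $(X_E)_{ij}=1$. Consequently,
\begin{equation}\label{eq:slack}
\langle\Gamma,V\rangle=\sum_{ij}|S_{ij}||V_{ij}|\qquad\text{for all }V\in\cC^0-X_E .
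\end{equation}

We show that many entries of $S$ are large. Take windows of width $\omega=\kappa^2/\ell$, and let $K=\sum_kw_kw_k^\top$ with $w_k=P_ku/\|P_ku\|$. Then $Ku=u$, so $J/n-K$ has zero row and column sums. By Lemma~\ref{lem:win}, its entries have modulus at most $\Lambda/n$. The matrices $[A,w_kw_k^\top]$ are orthogonal and have Frobenius norm at most $\omega$, so $\|L_EK\|_F\le\sqrt m(\omega+\rho)\le\kappa/4$. Optimality on the slice gives $\langle Y_E,L_EX^\circ\rangle\ge\|Y_E\|_F^2$. Hence
\[
\langle\Gamma,J/n-K\rangle\ge\|Y_E\|_F^2-\tfrac\kappa2\|Y_E\|_F\ge\kappa^2/2 .
\]
For independent uniform indices $i,j,i',j'$, let $\xi=n(\Gamma_{ij}-\Gamma_{ij'}-\Gamma_{i'j}+\Gamma_{i'j'})$. The zero row and column sums give
\[
\dE\big[\xi\cdot n(J/n-K)_{ij}\big]=\langle\Gamma,J/n-K\rangle,
\]
so $\dE|\xi|\ge1/\Lambda$. Also $\dE\xi^2\le16\|\Gamma\|_F^2\le C$. By the Paley--Zygmund inequality, $\dP(|\xi|\ge4\zeta)\ge33\zeta$ for $\zeta=\ell^{-d}$ with an absolute constant $d\ge1$.

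With probability at least $1-4/n$, none of the four entries in $\xi$ is diagonal. In that case $\xi$ is unchanged when $\Gamma$ is replaced by $S$. Thus $\cZ=\{(i,j):|S_{ij}|\ge\zeta/n\}$ has at least $8\zeta n^2$ elements. Combine Lemma~\ref{lem:gaps} with \eqref{eq:slack}, and take $C_0$ so large that $\rho\le\zeta^{33}/2$. This gives
\begin{equation}\label{eq:growth}
\|V\|_F\le\Lambda\big(\|L_EV\|_F+\langle\Gamma,V\rangle\big)\qquad\text{for all }V\in\cC^0-X_E .
\end{equation}

\step{Stability} Let also $\|E'\|\le\rho$, and set $V=X_{E'}-X_E$ and $\varepsilon=\|E-E'\|$. Optimality of $X_{E'}$ gives $\langle L_{E'}^2X_{E'},V\rangle\le0$. Therefore
\[
\|L_EV\|_F^2+\langle\Gamma,V\rangle=\langle L_E^2X_{E'},V\rangle\le\langle(L_E^2-L_{E'}^2)X_{E'},V\rangle\le\Lambda\varepsilon\|V\|_F .
\]
Both terms on the left are nonnegative. By \eqref{eq:growth}, $\|V\|_F\le\Lambda(\sqrt{\varepsilon\|V\|_F}+\varepsilon\|V\|_F)$. Since $\|V\|_F\le\Lambda$ by \eqref{eq:apriori}, we obtain $\|V\|_F\le\Lambda\varepsilon$. So $X_E$ is unique, and
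\begin{equation}\label{eq:lip}
\|Y_E-Y_{E'}\|_F\le\Lambda\|E-E'\| .
\end{equation}
For $E=0$ the problem is invariant under transposition. Hence $X_0$ is symmetric, $Y_0=[A,X_0]$ is antisymmetric, and $\langle Y_0,E\rangle=0$ for every symmetric $E$.

\step{A descent criterion, and part (b)} The derivative of $\frac12\|L_EX\|_F^2$ at $X_E$ in the direction $I-X_E$ is $-\langle Y_E,E\rangle-\|Y_E\|_F^2$. It is negative as soon as
\begin{equation}\label{eq:goal}
|\langle Y_E-Y_0,E\rangle|<\kappa^2 .
\end{equation}
In that case some feasible point with $t>t_0$ has a smaller objective than every point of the slice. A global minimizer with $t\le t_0$ would then contradict convexity, since the segment between the two points meets the slice. So it suffices to prove $\|E\|\le\rho$ and \eqref{eq:goal}.

Under (b) we have $\|E\|^2\le\|E\|\|E\|_F\le\rho^2$. By \eqref{eq:lip}, the left side of \eqref{eq:goal} is at most $\Lambda\rho^2$, which is below $\kappa^2$ for large $C_0$.

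\step{Part (a)} Let $\theta_0=\ell^{-C_0}$, and let $|\cdot|$ act entrywise on matrices. Put $R=|N|$ and $\bar R=\dE R$, so that $\|\bar R\|_F\le2\theta_0$. By Chernoff's bound, all row sums of $R$ are at most $4\theta_0$, with probability at least $1-n^{-10}$. On this event every admissible $E$ satisfies
\begin{equation}\label{eq:Enorm}
\|E\|\le4\theta_0\le\rho,\qquad\|E\|_F^2\le4\ell\theta_0\sqrt n .
\end{equation}

We first split $E$ into two parts. With $\|\cdot\|_*$ the nuclear norm, let
\[
\beta=\sup\{\langle R-\bar R,|V|\rangle: V\text{ symmetric},\ \|V\|_*\le1\}.
\]
Inserting independent random signs in $R$ gives a copy of $N$. Symmetrization and the contraction principle \cite{LT}, applied to the $1$-Lipschitz map $x\mapsto|x|$, therefore give $\dE\beta\le2\dE\|N\|$. The matrix Khintchine inequality \cite{Tro}, conditionally on $R$, gives
\[
\dE\|N\|\le C\sqrt\ell\;\dE\max_i\Big(\sum_jR_{ij}^2\Big)^{1/2}\le C\ell\,n^{-1/4}\sqrt{\theta_0}.
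\]
So w.h.p.\ $\beta\le\ell^2n^{-1/4}\sqrt{\theta_0}$. For admissible $E$ and symmetric $V$,
\[
\langle E,V\rangle\le\langle R,|V|\rangle\le2\theta_0\|V\|_F+\beta\|V\|_* .
\]
The right side is the support function of the sum of a Frobenius ball and an operator-norm ball. By separation, there is a symmetric $F$ with
\begin{equation}\label{eq:split}
\|F\|_F\le2\theta_0,\qquad\|E-F\|\le\beta .
\end{equation}
Using \eqref{eq:lip} and \eqref{eq:Enorm},
\begin{align*}
|\langle Y_E-Y_0,E\rangle|&\le\Lambda\beta\|E\|_F+\langle R,|Y_F-Y_0|\rangle\\
&\le\Lambda\theta_0+\sup_{\|F\|_F\le2\theta_0}\langle R-\bar R,|Y_F-Y_0|\rangle .
\end{align*}

The last supremum no longer involves the adversary. Given $A$, the map $F\mapsto Y_F$ is deterministic. By Hoeffding's inequality and \eqref{eq:lip}, the process is subgaussian for the metric $\Lambda n^{-1/2}\|F-F'\|$, and it vanishes at $F=0$.

A symmetric matrix in the unit Frobenius ball has at most $4/\varepsilon^2$ eigenvalues of modulus above $\varepsilon/2$. Discretizing these eigenvalues and their eigenvectors bounds the covering number of that ball in operator norm:
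\[
\ln\mathcal N(\varepsilon)\le Cn\min(n,\varepsilon^{-2})\ln(2n/\varepsilon).
\]
Dudley's inequality \cite{Ver} bounds the expected supremum by
\[
\Lambda n^{-1/2}\theta_0\int_0^1\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon\le\Lambda\theta_0 .
\]
By Markov's inequality, w.h.p.\ $|\langle Y_E-Y_0,E\rangle|\le\Lambda\theta_0$ for all admissible $E$. This gives \eqref{eq:goal} for large $C_0$. \qed

\subsection{Discussion on the two conditions}
For Gaussian noise, admissible matrices have $\|E\|_F=O(\theta)$, so (a) follows from (b) after adjusting $C_0$. For sparse noise, $\|E\|\|E\|_F$ can reach order $\theta^{3/2}n^{1/4}$, and (b) alone stops at $\sigma=n^{-1/3}$. The splitting \eqref{eq:split} closes this gap. Up to a harmless remainder, the adversary controls only a matrix of small Frobenius norm. The lower bounds show what happens when that budget exceeds one: it then suffices to cancel the term $au^\top+ua^\top$ in \eqref{eq:block}, whose Frobenius norm is about $\sqrt2$.

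\section{Proof of Lemma~\ref{lem:gaps}}\label{sec:gaps}
Set $\delta=\zeta^8$, $\omega=\zeta^{26}$ and $p=\lfloor\delta n\rfloor$. Let $\psi(x)=\min\{1,(2-|x|/\zeta^2)_+\}$, and let $\Psi(M)$ be the average of $\psi$ over the entries of $M$. For $k\times k$ matrices,
\begin{equation}\label{eq:psi}
|\Psi(M)-\Psi(M')|\le\|M-M'\|_F/(\zeta^2k).
\end{equation}
Let $\cV$ be the set of $n\times n$ matrices of unit Frobenius norm that have a singular value decomposition in which every singular vector has at most $\omega n$ nonzero coordinates. The following estimate is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:gauss}
Let $G,G'$ be independent $p\times n$ standard Gaussian matrices. With probability at least $1-e^{-\sqrt n}$, we have $\Psi(G\hat VG'^\top)\le4\zeta$ for all $\hat V\in\cV$.
\end{lemma}

\step{From Gaussian to Haar rows} Let $U$ be the eigenvector matrix of $A$, and fix disjoint sets $\cI,\cI'$ of $p$ indices. By the polar decomposition, we can couple $U$ with $G,G'$ so that
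\[
\begin{pmatrix}G\\G'\end{pmatrix}=\sqrt n\,M\,U_{\cI\cup\cI'},
\]
where $U_{\cI\cup\cI'}$ consists of the corresponding rows and $M$ is positive definite. By (F2), $\|M-I\|\le2\sqrt\delta$ with probability at least $1-e^{-\sqrt n}$.

For $V=U\hat VU^\top$, let $V'$ be its principal submatrix on $\cI\cup\cI'$. Then $G\hat VG'^\top$ is the upper right block of $nMV'M$, and $\|MV'M-V'\|_F\le5\sqrt\delta\|V'\|_F$. So with probability at least $1-2e^{-\sqrt n}$,
\begin{equation}\label{eq:local}
\Psi(nV_{\cI\times\cI'})\le4\zeta+\frac{5n\sqrt\delta}{\zeta^2p}\|V'\|_F\qquad\text{for all }\hat V\in\cV .
\end{equation}
This event involves only $U$. By Markov's inequality, w.h.p.\ it holds for all but a fraction $1/n$ of the pairs $(\cI,\cI')$.

\step{Block-diagonal matrices} Suppose that $V=\cP_zV$ for some $z$, with $\Tr V=0$ and $\|V\|_F=1$. Then $\hat V=U^\top VU$ is block-diagonal with blocks of size at most $\omega n$, so $\hat V\in\cV$.

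We first bound the diagonal $v\in\one^\perp$ of $V$. The symmetric matrix $T_{ij}=\sum_k(P_k)_{ij}^2$ has unit row sums. By Lemma~\ref{lem:win}(iii), $T-(1-\delta)J/n$ has nonnegative entries and row sums $\delta$, so its norm is at most $\delta$. Hence
\[
\|v\|^2=\langle\cP_z\operatorname{diag}(v),V\rangle\le\|\cP_z\operatorname{diag}(v)\|_F=(v^\top Tv)^{1/2}\le\sqrt\delta\,\|v\| .
\]
Thus $\|v\|^2\le\delta$. For a uniform pair $(\cI,\cI')$, it follows that $\dE\|V'\|_F^2\le4\delta^2+2\delta\|v\|^2\le6\delta^2$. Average \eqref{eq:local} over pairs, allowing $1/n$ for the exceptional pairs and $1/n$ for the diagonal. This gives
\[
\Psi(nV)\le4\zeta+13\sqrt\delta/\zeta^2+2/n\le5\zeta .
\]

\step{Concluding} Let $V$ be traceless with $\|V\|_F=1$. We may assume $\|[A,V]\|_F\le\zeta^{33}$, as otherwise there is nothing to prove. By \eqref{eq:pinch}, $V$ is within $2\zeta^{7/2}\le\zeta^3$ of a matrix covered by the previous step. By \eqref{eq:psi}, $\Psi(nV)\le6\zeta$. So at most $6\zeta n^2$ entries have $|V_{ij}|\le\zeta^2/n$. At least $\zeta n^2$ entries indexed by $\cZ$ are larger, and $\sum_\cZ|V_{ij}|\ge\zeta^3n$. \qed

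\section{Conclusion}
In the semirandom model, the rounded Birkhoff, hypercube and simplex relaxations have the same threshold, $\theta=1$ up to logarithmic factors. For Gaussian noise it coincides with the Frobenius transition of \cite{MVVW}. Any proof of recovery or diagonal dominance beyond that point must use a property of the noise that can be destroyed by shrinking its entries.

Our lower bounds need an adversary, and they do not determine the rounding threshold for $E=\sigma Z$. We have not optimized the logarithms, and our guarantee is for almost exact recovery. A natural next question is whether the exponent $1/4$ also holds for dense unweighted Erd\H os--R\'enyi graphs with edge flips.

\appendix
\section{Proof of Lemma~\ref{lem:rot}}\label{app:rot}
\step{Construction} Let $k=\lceil\ell^4\rceil$, $s=\sqrt{k/n}$ and $m=\lfloor n/(30k)\rfloor$. Condition on the eigenvalues of $\tilde A$ on $u^\perp$, which lie in $[-3,3]$ w.h.p. Form $2m$ disjoint groups of $10k$ consecutive eigenvalues, and keep the $m$ narrowest. Each kept group has width at most $6/m\le Ck/n$. The eigenvectors $x_1,\dots,x_{n-1}$ form a Haar basis $\mathcal U$ of $u^\perp$.

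For a kept group $g$, let $U_g$ have its first $k$ eigenvectors as columns, and let $V_g$ have the other $9k$. Let $f(M)$ be the Frobenius projection of $M/s$ onto the operator-norm unit ball. Thus $f$ caps the singular values of $M/s$ at one, and is $1/s$-Lipschitz. Define
\[
M_g=U_g^\top\Pi V_g,\qquad W=\sum_gU_gf(M_g)V_g^\top .
\]
We always have $\|W\|\le1$. Changing the sign of an eigenvector does not change $W$, so we may use (F1) on $SO(n-1)$.

\step{A good event} Since $\tau$ has no fixed point, $\dE\,x_r^\top\Pi x_r=\Tr(Q\Pi)/(n-1)=-1/(n-1)$. Also $\dE\,x_r^\top\Pi x_{r'}=0$ for $r\ne r'$. By (F1), with probability at least $1-n^{-10}$, for all $r,g,i$,
\begin{equation}\label{eq:good}
\|x_r\|_\infty\le C\sqrt{\ell/n},\qquad\|U_g^\top e_i\|+\|V_g^\top e_i\|\le Cs,\qquad\|U_g^\top\Pi U_g\|_F\le\Lambda/\sqrt n .
\end{equation}
Fix $g$ and drop it from the notation. Let $H=(I-UU^\top)\Pi^\top U$. Then
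\[
M=H^\top V,\qquad H^\top H=I-(U^\top\Pi U)(U^\top\Pi U)^\top .
\]
Write $H=\hat H(H^\top H)^{1/2}$, where $\hat H$ is a function of $U$ with orthonormal columns orthogonal to $u$ and to $U$. Put $\hat M=\hat H^\top V$.

Given $U$, the matrix $\hat M$ is a $k\times9k$ corner of a Haar matrix of order $n-1-k$. It has the law of $(GG^\top)^{-1/2}G_1$, where $G$ is a $k\times(n-1-k)$ Gaussian matrix and $G_1$ consists of its first $9k$ columns. By (F2), its singular values lie in $[3s/2,5s]$ with probability at least $1-e^{-ck}$.

Let $\mathcal G$ be the event that this holds for all $g$, together with \eqref{eq:good}. It has probability at least $1-2n^{-10}$. On $\mathcal G$ we have $\|H^\top H-I\|_F\le\Lambda/n$. Hence $\|M-\hat M\|_F\le\Lambda s/n$ and $\|f(M)-f(\hat M)\|_F\le\Lambda/n$. In particular, all singular values of $M$ exceed $s$, so $f(M)$ has orthonormal rows.

\step{The mean of $W$} Given $U$, the law of $V$ is invariant under negating its component orthogonal to the columns of $\hat H$. The law of $\hat M$ is invariant under left multiplication by $O(k)$. Therefore
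\[
\dE[f(\hat M)V^\top\mid U]=\dE[f(\hat M)\hat M^\top]\hat H^\top=\beta\hat H^\top,
\]
where $\beta=k^{-1}\dE\Tr(f(\hat M)\hat M^\top)\in[s,6s]$. By \eqref{eq:good},
\[
\dE(Uf(M)V^\top)_{ij}=\beta\,\dE(U\hat H^\top)_{ij}+O(\Lambda/n^2).
\]
On $\mathcal G$ we have $U\hat H^\top=U(H^\top H)^{-1/2}(U^\top\Pi-U^\top\Pi UU^\top)$. Again by \eqref{eq:good}, its entries are within $\Lambda n^{-3/2}$ of those of $UU^\top\Pi$. Finally, $\dE\,UU^\top\Pi=\frac k{n-1}(\Pi-J/n)$. Summing over the groups,
\[
\dE W_{ij}=\mu\Pi_{ij}+O(\Lambda/n),\qquad\mu=\frac{mk\beta}{n-1}\ge\frac s{40}.
\]

\step{Concentration} Take two bases $\mathcal U,\mathcal U'$ in $\mathcal G$. In $W_{ij}=\sum_g(U_g^\top e_i)^\top f(M_g)(V_g^\top e_j)$, change the three factors one at a time. The outer factors contribute at most $2\|\mathcal U-\mathcal U'\|_F$. By \eqref{eq:good} and Cauchy--Schwarz, the middle factor contributes at most
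\[
\sum_g\|U_g'^\top e_i\|\,\frac{\|M_g-M_g'\|_F}{s}\,\|V_g^\top e_j\|\le C\Big(\sum_g\|M_g-M_g'\|_F^2\Big)^{1/2}\le C\|\mathcal U-\mathcal U'\|_F .
\]
The last inequality holds because the $M_g$ are disjoint submatrices of $\mathcal U^\top\Pi\,\mathcal U$. Extend $W_{ij}$ from $\mathcal G$ to a $C$-Lipschitz function with values in $[-1,1]$. This changes its mean by $O(n^{-10})$. By (F1), w.h.p.\ $|W_{ij}-\mu\Pi_{ij}|\le C\sqrt{\ell/n}$ for all $i,j$.

\step{Completion} Let $\mathcal R$ index the eigenvectors that appear in the matrices $U_g$. On $\mathcal G$ we have $W=\sum_{r\in\mathcal R}x_ry_r^\top$, where the $y_r$ are orthonormal and $y_r$ lies in the span of the group of $x_r$. Within each kept group, complete the $y_r$ to an orthonormal basis of its span. Outside the kept groups set $y_r=x_r$. Define
\[
O=W+\sum_{r\notin\mathcal R}\epsilon_rx_ry_r^\top,\qquad\epsilon_r\in\{\pm1\}.
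\]
Then $O^\top O=OO^\top=Q$. Since $\sum_rx_r(i)^2y_r(j)^2\le C\ell/n$, Hoeffding's inequality gives signs for which every entry of $O-W$ has modulus at most $C\ell/\sqrt n$. The matrix $O^\top\tilde AO$ arises from $\tilde A$ by changing the eigenbasis within each kept group. Hence $\|O^\top\tilde AO-\tilde A\|\le Ck/n$. \qed

\section{Proof of Lemma~\ref{lem:win}}\label{app:win}
Item (i) follows from (F3), because the semicircle density is at most $1/\pi$. Now condition on the eigenvalues. As $z$ varies, at most $n+1$ partitions of the eigenvalues occur. It thus suffices to prove each remaining bound, for a fixed partition and fixed indices, with probability $1-O(n^{-5})$.

For a fixed unit vector $v$, we have $\dE\|P_kv\|^2\le\omega$. So (F1) gives $\|P_kv\|^2\le2\omega$ for all $k$, and these norms are positive almost surely. The component of $P_ku/\|P_ku\|$ orthogonal to $u$ has a uniform direction in $u^\perp$. Applying (F1) to its coordinates completes (ii).

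For (iii) with $i=j$, we have $\sum_k(P_k)_{ii}^2\ge1/m\ge1/n$. For $i\ne j$, let $x,y$ be rows $i,j$ of the eigenvector matrix, and let $x^{(k)}$ be the restriction of $x$ to window $k$. Then
\[
\sum_k(P_k)_{ij}^2=y^\top\Sigma y,\qquad\Sigma=\sum_kx^{(k)}x^{(k)\top}.
\]
Here $\Tr\Sigma=1$ and $\|\Sigma\|=\max_k\|P_ke_i\|^2\le2\omega$. Given $x$, the vector $y$ is uniform on the unit sphere of $x^\perp$, so $y^\top\Sigma y$ has mean at least $(1-2\omega)/n$. The function $(y^\top\Sigma y)^{1/2}$ is $\sqrt{2\omega}$-Lipschitz. By (F1), it lies within $C\sqrt{\omega\ell/n}$ of its root mean square with the required probability. This proves (iii). \qed

\section{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We reveal the singular vectors in dyadic batches, so that the concentration at each stage exceeds the entropy of the vectors revealed so far. By (F2), $\|G\|,\|G'\|\le3\sqrt n$ outside an event of probability $4e^{-n/2}$. We bound the failure probability on this event.

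\step{Discretizing the singular values} Write $\hat V=\sum_ls_lx_ly_l^\top$ with $s_1\ge\dots\ge s_n\ge0$. Round each $s_l$ down to a multiple of $n^{-3/4}$. This moves $\hat V$ by at most $n^{-1/4}$ in Frobenius norm, so by \eqref{eq:psi} it changes $\Psi(G\hat VG'^\top)$ by $o(\zeta)$. A rounded sequence is determined by the multiplicities of its values, so there are at most $e^{n^{4/5}}$ of them. Each has $\sum_ls_l^2=1-o(1)$ and $s_l\le l^{-1/2}$.

With $\dE'$ denoting expectation over fresh standard Gaussian vectors $g_l,h_l\in\mathbb R^p$, define
\[
F_r=\dE'\,\Psi\Big(\sum_{l\le r}s_l(Gx_l)(G'y_l)^\top+\sum_{l>r}s_lg_lh_l^\top\Big).
\]
We must bound $F_n$. Note that $F_r$ involves only the first $r$ pairs of singular vectors.

\step{The initial value} Given the $h_l$, the entry $\sum_ls_lg_l(i)h_l(j)$ is a centered Gaussian of variance $v=\sum_ls_l^2h_l(j)^2$. By Jensen's inequality, with $g$ a standard Gaussian,
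\[
F_0\le\dE\min(1,2\zeta^2/\sqrt v)\le\sqrt2\,\zeta\,\dE v^{-1/4}\le(\sqrt2+o(1))\,\zeta\,\dE|g|^{-1/2}\le3\zeta .
\]

\step{One increment} Let $r<r'$ be consecutive terms of the sequence $0,1,2,4,\dots,n$. Then $s_l\le\sqrt{2/r'}$ for $l>r$. Fix a rounded sequence and orthonormal frames $(x_l)_{l\le r'}$, $(y_l)_{l\le r'}$, and condition on $(Gx_l,G'y_l)_{l\le r}$. The matrices $\Xi=(Gx_l)_{r<l\le r'}$ and $\Xi'=(G'y_l)_{r<l\le r'}$ are independent and standard Gaussian, and the mean of $F_{r'}$ over them is $F_r$. Put
\[
L=\frac{3\sqrt{2n/r'}}{\zeta^2p}.
\]
By \eqref{eq:psi} and $\dE\|\Xi'\|\le3\sqrt n$, the function $\dE_{\Xi'}F_{r'}$ is $L$-Lipschitz in $\Xi$. When $\|\Xi\|\le3\sqrt n$, the function $F_{r'}$ is $L$-Lipschitz in $\Xi'$. Two applications of (F1), each with deviation $\zeta/(10\ell)$, give
\begin{equation}\label{eq:incr}
\dP\Big(|F_{r'}-F_r|>\frac{\zeta}{5\ell},\ \|G\|\le3\sqrt n\Big)\le4\exp\big(-c\,\zeta^{22}nr'/\ell^2\big).
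\end{equation}

\step{Concluding} The $\omega n$-sparse unit vectors have an $(n^{-3}/2)$-net of size at most $n^{\omega n}(6n^3)^{\omega n}\le e^{5\omega n\ell}$. So there is a family of at most $e^{10\omega nr'\ell}$ pairs of sparse orthonormal $r'$-frames that approximates every such pair to within $n^{-3}$ in each vector. By \eqref{eq:psi}, this approximation changes $F_r$ and $F_{r'}$ by $o(1/n)$.

Since $\omega\ell\le\zeta^{22}/\ell^3$, the bound \eqref{eq:incr} survives a union over these frames, the rounded sequences and the at most $2\ell$ increments. The total failure probability is at most $e^{-\sqrt n}$. Summing the increments gives $F_n\le3\zeta+2\zeta/5+o(\zeta)$ uniformly over $\cV$, which proves the lemma. \qed

\end{document}
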